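# Geometric Compression of Learned Representations Is Noisy Mutual Information, up to Universal Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compression term of the information bottleneck (IB) functional degenerates for deterministic neural networks. One can repair it by adding noise, or replace it by a regularizer designed directly from the geometry of the representation. We show that, under natural axioms, the two approaches give the same compression terms up to universal constants. Consider any regularizer that does not increase under 1-Lipschitz maps, is subadditive, is additive for independent parts, and is small for rare events. We prove that it lies between 1/60 and 10 times a mixture, over noise levels, of the mutual information between the representation and its Gaussian-noise version. The mixture depends only on the regularizer. The result holds in every dimension and is a geometric counterpart of the Aczél–Forte–Ng characterization of entropy. Without additivity, the cost per sample is equivalent to a supremum of such mixtures. As an application we determine, within a universal factor, how many neurons with prescribed statistics a Lipschitz decoder needs to reproduce a given representation.

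## 1 Introduction

Let $Y$ be a class variable, $X$ the input of a deep neural network (DNN), and $L=f(X)$ an intermediate representation. The IB principle [2] suggests choosing $f$ to minimize

$$I(X;L)-\beta I(Y;L).$$

Amjad and Geiger [1] showed that this fails for deterministic DNNs. The compression term $I(X;L)$ is infinite or piecewise constant, and it cannot see whether $L$ forms tight clusters. They argued that compression should be understood geometrically and described two ways forward. One is to repair the term, for instance by using $I(X;L+\eta)$ for a noise variable $\eta$. The other, which they considered more promising, is to design geometric regularizers directly. They left the mathematical definition of the desired properties open.

This leads to a basic question: which geometric compression terms are there? A number of individual clustering criteria have been compared with noisy mutual information. Such comparisons cannot tell whether a fundamentally different criterion remains to be found.

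We answer the question for all terms that obey the usual rules of an information measure. The axioms (Sec. 3) are those that characterize Shannon entropy [3], with one change. Invariance under bijections, the defect identified in [1], is replaced by monotonicity under 1-Lipschitz maps. The axioms mention neither noise nor logarithms. Nevertheless, every term $C$ that satisfies them obeys

$$\tfrac1{60}\,J(L)\le C(L)\le 10\,J(L)\qquad\text{for all }L,$$

where $J$ is a fixed mixture of the terms $I(X;L+\eta)$ with Gaussian $\eta$ (Sec. 4.1). Entropy and variance are included as the limits of zero and infinite noise.

In Sec. 4.2 we remove the additivity axiom. In Sec. 4.3 we deduce an operational meaning of noisy mutual information in a problem with no channel noise. Sec. 5 draws consequences for the design of regularizers. One of them contains the distributional form of Talagrand's majorizing measure theorem as a special case. Related work is discussed in Sec. 6, and the theorems are proved in Secs. 8 and 9.

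## 2 Setup and Preliminaries

A *representation* is a random variable (RV) in a Euclidean space of any finite dimension. Unless stated otherwise it takes finitely many values, as it does on every dataset. Continuous features are treated in Secs. 4.3 and 5.2.

We write $(L,M)$ for the concatenation of jointly distributed representations, $L\otimes M$ for the concatenation of independent copies of them, and $L^n$ for $n$ independent copies of $L$. A *contraction* is a 1-Lipschitz map, possibly between spaces of different dimensions. By Kirszbraun's theorem, a contraction defined on a subset extends to the whole space. The RV $B$ is a uniform sign, $B_p$ is Bernoulli with mean $p$, and $Z$ is a standard Gaussian vector. Logarithms are natural, and $\asymp$ denotes equality up to universal positive factors.

Let $H(L)$ be the entropy and $V(L)=E|L-EL|^2$ the total variance. With $Z$ independent of $L$, put

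$$I_s(L)=I(L;\sqrt s\,L+Z),\qquad m(s)=E\big|L-E[L\mid \sqrt s\,L+Z]\big|^2 .$$

For a deterministic encoder, $I_s(L)$ equals $I(X;L+\eta)$ with white Gaussian noise $\eta$ of variance $1/s$.

We use the following known facts for square-integrable $L$. The function $m$ is continuous and nonincreasing, $m(0)=V(L)$, and $dI_s/ds=m(s)/2$ [4], [5]. Hence $I_s$ is concave in $s$, and

$$s\,m(s)\le 2I_s(L)\le sV(L),\qquad \lim_{s\to0}I_s(L)/s=V(L)/2. \tag{1}$$

If $L$ takes finitely many values, then $I_s(L)\to H(L)$ and $m(s)\to0$ as $s\to\infty$. Finally, $I_s(g(L))\le I_s(L)$ for every contraction $g$. This is the entropic Kneser–Poulsen theorem of Aishwarya and Li [6, Th. 1.7], after rescaling and padding with zero coordinates.

A *noise spectrum* $\mu=(a,b,\nu)$ consists of numbers $a,b\ge0$ and a measure $\nu$ on $(0,\infty)$ with $\int\min\{s,1\}\,\nu(ds)<\infty$. It defines the *noisy IB term*

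$$J_\mu(L)=aH(L)+\frac b2V(L)+\int_0^\infty I_s(L)\,\nu(ds). \tag{2}$$

## 3 Measuring Compression Geometrically

Let $C$ assign a real number to the distribution of each representation. We call $C$ a *compression term* if it has the following three properties.

- **A1: Robust processing does not increase it.** For every contraction $g$, we have $C(g(L))\le C(L)$. Moving data points closer together cannot make a representation less compressed.
- **A2: A layer costs no more than its parts.** For every joint distribution, $C(L,M)\le C(L)+C(M)$.
- **A3: A neuron that almost never fires is almost free.** For every $t>0$, we have $C(tB_p)\to0$ as $p\to0$.

We call it *additive* if it also has the fourth.

- **A4: Independent parts add up.** We have $C(L\otimes M)=C(L)+C(M)$.

Properties A1–A3 imply that $C$ is nonnegative, vanishes on constants, and is invariant under isometries. If A1 were required for all maps $g$, then A1–A4 would leave only multiples of entropy [3], and the problems found in [1] would return. With contractions, many geometric terms become available.

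1. **Noisy IB terms.** Every $J_\mu$ is an additive compression term. A1 follows from [6], A2 and A4 hold because the noise is memoryless, and A3 follows by dominated convergence.

2. **Soft clustering.** Take the infimum of $I(L;U)+\frac12E|L-U|^2$ over RVs $U$ jointly distributed with $L$. For A1, replace $U$ by $g(U)$. For A2, use the product of two test channels. A3 follows from the bound $V(L)/2$, and A4 is the usual single-letter inequality for independent sources.

3. **Hard clustering.** Replacing $I(L;U)$ by $H(U)$ gives entropy-penalized $k$-means. It satisfies A1–A3 by the same arguments.

4. **Gaussian complexity.** Let $\Gamma(L)$ be the maximum of $E\langle L,Z\rangle$ over all couplings of $L$ and $Z$. A2–A4 are immediate. By Kantorovich duality,
$$\Gamma(L)=\inf_h\Big\{E\max_x\big(\langle x,Z\rangle-h(x)\big)+Eh(L)\Big\},$$
where $x$ ranges over the values of $L$. So A1 follows from the Sudakov–Fernique inequality for Gaussian vectors with equal means [7].

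## 4 Why Every Compression Term Is a Noisy IB Term

### 4.1 Additive Terms: One Noise Spectrum Suffices

Our main result says that the first example exhausts all additive terms, up to universal constants. The proof is deferred to Sec. 8.

**Theorem 1.** *For every additive compression term $C$ there is a noise spectrum $\mu$ such that, for every representation $L$,*

$$\frac1{60}\,J_\mu(L)\le C(L)\le10\,J_\mu(L). \tag{3}$$

The same $\mu$ serves for all dimensions, datasets and encoders. The proof obtains it explicitly from the values of $C$ on regular simplices.

We have not optimized the constants, but they cannot both be replaced by one. Let $C$ be the soft clustering cost. Pinsker's inequality gives $I(B;U)\ge\frac12E\big[E[B|U]^2\big]$, so $C(tB)=t^2/2$ for $t\le1$. Also $C(tB)\le\log2$ for all $t$. Each $I_s(tB)$ is strictly concave in $t^2$. Thus $C=J_\mu$ would force $\nu=0$, $a=0$ and $b=1$, which contradicts boundedness.

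### 4.2 Non-Additive Terms: The Cost per Sample Is a Supremum

For any compression term, A2 and Fekete's lemma show that the cost per sample

$$\bar C(L)=\lim_{n\to\infty}\frac{C(L^n)}n$$

exists and is at most $C(L)$.

**Theorem 2.** *For every compression term $C$ there is a set $\mathcal M$ of noise spectra such that, for every representation $L$,*

$$\frac1{60}\sup_{\mu\in\mathcal M}J_\mu(L)\le\bar C(L)\le10\sup_{\mu\in\mathcal M}J_\mu(L). \tag{4}$$

*In particular, if $I_s(M)\le\kappa I_s(L)$ for all $s>0$, then $\bar C(M)\le600\,\kappa\,\bar C(L)$ for every compression term $C$.*

Thus the curve $s\mapsto I_s(L)$ determines the cost per sample of $L$ under every compression term, up to a universal factor. The proof is in Sec. 9.

### 4.3 Robust Decoders: An Operational Meaning

Suppose that a representation $M$ must pass through a bottleneck and be restored by a 1-Lipschitz decoder. Each unit of the bottleneck must have a prescribed distribution, that of an RV $L$. For example, the units may be binary, sparse or Gaussian. How many units per sample are needed?

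Here $M$ and $L$ are arbitrary square-integrable RVs, and $L$ is not constant. Call a rate $r\ge0$ *achievable* if for every $\varepsilon>0$ there are integers $n\ge1$ and $0\le k\le rn$, RVs $L_1,\dots,L_k$ jointly distributed with $M^n$, and a contraction $g$, such that each $L_i$ has the distribution of $L$ and

$$E\big|M^n-g(L_1,\dots,L_k)\big|^2\le\varepsilon n .$$

The encoder may be stochastic and the units may be dependent. Let $r(M|L)$ be the infimum of the achievable rates, or $\infty$ if there are none.

**Theorem 3.** *With $\kappa=\sup_{s>0}I_s(M)/I_s(L)\in[0,\infty]$, we have*

$$\kappa\le r(M|L)\le600\,\kappa .$$

The proof is in Sec. 9. For standard Gaussian neurons and a $t$-Lipschitz decoder, take $L=tZ$ with scalar $Z$. The required number of neurons per sample is then of the order of

$$\sup_{s>0}\frac{2I_s(M)}{\log(1+t^2s)}. \tag{5}$$

As $t\to\infty$, every bounded range of $s$ becomes negligible by (1), so (5) decreases to $\limsup_{s\to\infty}2I_s(M)/\log s$. This is the upper information dimension of $M$ [8]. Information dimension is the quantity through which [1] proves $I(X;L)=\infty$, and (5) is its counterpart at finite robustness.

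## 5 How to Use the Characterization for Designing Regularizers

### 5.1 Testing a Regularizer on a Single Bit

To understand an additive term, it is enough to evaluate it on two equally likely points.

**Corollary 1.** *For every representation $L$ there is a finite measure $\tau_L$ on $(0,\infty)$ such that every additive compression term satisfies*

$$C(L)\asymp\int C(tB)\,\tau_L(dt). \tag{6}$$

*If $C\neq0$ and $\sup_{t>0}C(tB)/\min\{t^2,1\}<\infty$, then $C(L)$ lies between two positive multiples of $I_1(L)$ that depend only on $C$.*

*Proof.* The function $s\mapsto I_s(L)$ is concave, nondecreasing and bounded, and it tends to zero at zero. It can therefore be written as $\int\min\{st^2,1\}\,\tau_L(dt)$. The limits $s\to\infty$ and $s\to0$ give $H(L)=\int d\tau_L$ and $V(L)/2=\int t^2\,d\tau_L$. Hence

$$J_\mu(L)=\int\psi\,d\tau_L,\qquad \psi(t)=a+bt^2+\int\min\{st^2,1\}\,\nu(ds).$$

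By concavity and (1), $I_1(B)\min\{x,1\}\le I_x(B)\le\min\{x,1\}$. So $\psi(t)\asymp J_\mu(tB)$, and Theorem 1 gives (6).

For the last claim, $\psi(t)\ge\psi(1)\min\{t^2,1\}$ with $\psi(1)>0$. The hypothesis gives a matching upper bound. Integrate both against $\tau_L$. ∎

So all nonzero additive terms that are at most quadratic for two nearby clusters and bounded for two distant ones are equivalent to the repair of [1] with a single noise level.

As another example, $\Gamma(tB)$ and $\int_0^\infty I(tB;tB+\sigma Z)\,d\sigma$ are both positive finite multiples of $t$. Corollary 1 therefore yields

$$\Gamma(L)\asymp\int_0^\infty I(L;L+\sigma Z)\,d\sigma . \tag{7}$$

This is a distributional form of the majorizing measure theorem. It is known; see [9]–[11]. Our derivation uses nothing about $\Gamma$ beyond A1–A4 and its value on one bit.

### 5.2 Continuous Features

**Corollary 2.** *Let $C$ be a real functional on the distributions of bounded RVs that is continuous under weak convergence on each compact set. If $C$ satisfies A1–A4 on finitely valued RVs, then (3) holds for every bounded RV $L$.*

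*Proof.* Continuity gives $C(tB)\to0$ as $t\to0$, so $a=0$. Let $L_n$ have the empirical distribution of $n$ samples of $L$. Almost surely, $C(L_n)\to C(L)$. The functionals $V$ and $I_s$ are concave in the distribution and weakly continuous on compact sets. By Fatou's lemma,

$$J_\mu(L)\le\liminf_n J_\mu(L_n)\le60\,C(L).$$

By Fatou's lemma and Jensen's inequality, $C(L)\le10\liminf_nE\,J_\mu(L_n)\le10\,J_\mu(L)$. ∎

### 5.3 Including the Class Variable

Fix any family of DNNs and any loss $\ell(f)$, such as cross-entropy or adversarial error. Let $F_C(r)$ be the infimum of the loss subject to $C(f(X))\le r$. For additive $C$, Theorem 1 gives

$$F_{J_\mu}(60r)\le F_C(r)\le F_{J_\mu}(r/10).$$

The two trade-off curves thus agree up to a universal factor on the compression axis.

Theorem 1 can also be applied class by class. It shows that every penalty of the form $\sum_yP(Y=y)\,C(L\mid Y=y)$ is equivalent to a mixture of the terms $I(X;L+\eta\mid Y)$ and their two limits.

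### 5.4 What Is Not Covered

Terms that agree up to constants need not have the same minimizers, and they need not be equally easy to estimate. Direct design can therefore still have practical advantages.

Some regularizers also violate the axioms. The term $\frac12\log\det(\mathrm{Id}+\mathrm{Cov}\,L)$ is invariant under isometries and satisfies A2–A4. Let $U$ be uniform on $\{1,\dots,n\}$, and let $e_1,e_2,\dots$ be orthonormal. The scalar $\sqrt{2n}\,U$ costs $O(\log n)$, but its contraction $\sqrt n\,e_U$ costs $\frac{n-1}2\log2$. This term is therefore equivalent to no $J_\mu$. In particular, A1 cannot be weakened to invariance under isometries.

## 6 Discussion of Related Work

The closest earlier work falls into three groups.

The first group relates noisy mutual information to particular geometric quantities. Kolchinsky and Tracey [12] bounded the entropy of a mixture through pairwise distances. Goldfeld et al. [13] observed that mutual information in noisy DNNs tracks clustering. Adilova et al. [14] found that mutual information and class-wise clustering need not move together when the noise variance changes. Our results concern all terms satisfying A1–A3 at once, and they involve the whole curve $s\mapsto I_s$.

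The second group is axiomatic. Our axioms are modelled on those of Aczél, Forte and Ng [3], whose theorem involves no geometry. Mu et al. [15] represent additive divergences that obey data processing as mixtures of Rényi divergences, a conclusion of the same form as (2). Distance-sensitive measures of diversity have been constructed to satisfy lists of axioms [16], [17]. We know of no earlier classification of the functionals satisfying A1–A4. That $I_s$ is one of them rests on [6]. The proofs of Theorems 1 and 2 do not use that result.

The third group concerns Gaussian processes and is technically closest. Liu [9] showed that $\Gamma$ is equivalent to a rate–distortion integral and deduced the majorizing measure theorem. Zadik [10] gave a proof through the Gaussian channel; see also [11]. Theorem 1 extends this kind of equivalence from one functional to all additive compression terms. It assumes no homogeneity under scaling and no underlying stochastic process.

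Several ingredients of our proofs are borrowed. The passage to type classes and the self-coupling rate function come from [9]. The covering and packing trees follow Dudley [18] and Fernique [19]. The choice of scales in Lemma 4 is a standard device of real interpolation theory [20]. The invariant-mean argument in Sec. 9 is a standard way to prove sandwich theorems. The additional steps are to read a noise spectrum off the values of $C$ on simplices, and to transfer these values to arbitrary $L$ through codes with prescribed coordinate distributions, using only the axioms.

Finally, Wu and Verdú [21] connected information dimension with analog compression under Lipschitz decoding. Theorem 3 uses a mean-square criterion. It gives the rate for each fixed Lipschitz constant and each distribution of the units, at the price of a universal factor.

## 7 Concluding Remarks

Amjad and Geiger [1] asked for a geometric notion of compression to replace the IB compression term. If such a notion is monotone under contractions and obeys the rules A2–A4 of an information measure, it is a noisy IB term up to universal constants. At this level of accuracy, the only design choice is the noise spectrum.

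The best constants in (3) remain open. So does a comparable characterization of the precision term $I(Y;L+\eta)$, which our axioms do not address.

## 8 Proof of Theorem 1

Let $C$ be an additive compression term. We first establish a continuity property and study $C$ on simplices. We then bound $C(L)$ from below and above by its values on simplices, and compare both bounds with $J_\mu(L)$. Since (3) is trivial for constants, we assume that $L$ is not constant. Its set of values is denoted by $\mathcal A$.

**Lemma 1.** *There is a function $\omega$, depending only on $C$ and $\mathcal A$, with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$ and the following property. If $W,W'$ take values in $\mathcal A^n$ and $P(W_i\ne W_i')\le\varepsilon$ for all $i$, then $C(W)\le C(W')+n\,\omega(\varepsilon)$.*

*Proof.* Let $t$ be the diameter of $\mathcal A$. For $x\in\mathcal A$ define the flag $F_{i,x}=t\,\mathbb 1\{W_i=x,\ W_i'\ne x\}$.

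The RV $W_i$ is a function of $(W_i',(F_{i,x})_x)$. It equals $x$ if flag $x$ is raised, and $W_i'$ if no flag is raised. This function is a contraction, because distinct flag vectors are at least $t$ apart. By A1 and A2,

$$C(W)\le C(W')+\sum_{i,x}C(F_{i,x}).$$

Take $\omega(\varepsilon)=|\mathcal A|\sup_{p\le\varepsilon}C(tB_p)$ and apply A3. ∎

For $D,R>0$, let $N(R)$ be the largest power of two not exceeding $e^R$. Put

$$c(D,R)=C\big(\sqrt D\,e_U\big),\qquad U\text{ uniform on }\{1,\dots,N(R)\}.$$

Distinct vertices of this simplex have squared distance $2D$.

**Lemma 2.** *The limit $S(D,R)=\lim_{t\to\infty}c(tD,tR)/t$ exists in $[0,\infty]$. The function $S$ is nondecreasing in each argument, superadditive, and homogeneous of degree one.*

*Proof.* Shrinking a simplex is a contraction. So is mapping it, with fibres of equal size, onto a simplex with fewer vertices and the same edge length. Hence $c$ is nondecreasing in each argument.

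Next, $N(R)N(R')$ divides $N(R+R')$. We can therefore map the simplex for $(D+D',R+R')$, with fibres of equal size, onto the product of the simplices for $(D,R)$ and $(D',R')$. Squared distances in the product are at most $2D+2D'$, so this map is a contraction. By A1 and A4,

$$c(D+D',R+R')\ge c(D,R)+c(D',R').$$

Fekete's lemma gives the limit. Monotonicity and superadditivity pass to the limit, and homogeneity follows from the definition. ∎

### 8.1 Packing

For $d>0$, let $\Lambda(d)$ be the minimum of $I(L;L')$ over couplings in which $L'$ has the distribution of $L$ and $E|L-L'|^2\le d$. The function $\Lambda$ is convex and nonincreasing, and it vanishes exactly for $d\ge2V(L)$. It is therefore strictly decreasing on $(0,2V(L)]$. For $i\ge0$ set

$$d_i=2V(L)\,4^{-i},\qquad \rho_i=\Lambda(d_{i+1})-\Lambda(d_i)>0 .$$

**Lemma 3.** *If the distribution $P$ of $L$ has rational probabilities, then*

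$$\sum_{i\ge0}S(d_i,\rho_i)\le60\,C(L).$$

*Proof.* Let $n\to\infty$ through multiples of a common denominator of $P$. Let $\mathcal T\subset\mathcal A^n$ be the set of sequences with empirical distribution $P$.

Coordinate permutations act on $\mathcal T$ transitively and isometrically. So the fraction $v(d)$ of $\mathcal T$ within distance $\sqrt{nd}$ of a point of $\mathcal T$ does not depend on that point. By the method of types, for each fixed $d>0$,

$$v(d)=e^{-n\Lambda(d)+o(n)}; \tag{8}$$

see [22] or [9, proof of Lemma 4].

Fix $j\in\{0,1,2,3\}$ and a finite set of levels $\mathcal I=\{j,j+4,\dots,j+4K\}$. Write $r_i=\sqrt{nd_i}$ and $N_i=N(n\rho_i/15)$. Note that $r_{i+1}=r_i/2$.

*Step 1: a tree.* Take any point of $\mathcal T$ as the root, and give it level $j$. For $i=j+4,\dots,j+4K$, give each node $x$ of level $i-4$ exactly $N_i$ children of level $i$. Choose them in $\mathcal T$, within distance $r_i$ of $x$, and pairwise more than $r_i/2$ apart.

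This is possible for large $n$. The balls of radius $r_i/2$ around a maximal separated set cover the ball of radius $r_i$ in $\mathcal T$. Such a set therefore has at least $v(d_i)/v(d_{i+1})=e^{n\rho_i+o(n)}$ points.

*Step 2: balancing the coordinates.* Make $N_j$ copies of the tree by applying independent uniform coordinate permutations. The probability that some two roots are within distance $r_j/2$ is at most $N_j^2\,v(d_{j+1})$. This tends to zero by (8), because $2\rho_j/15<\Lambda(d_{j+1})$.

Fix a coordinate and a letter $x\in\mathcal A$. In each copy, consider the fraction of leaves having $x$ in that coordinate. These $N_j$ fractions are independent, lie in $[0,1]$, and have mean $P(x)$. By Hoeffding's inequality, their average differs from $P(x)$ by more than $1/n$ with probability at most $2e^{-2N_j/n^2}$. There are only $n|\mathcal A|$ pairs of a coordinate and a letter, while $N_j$ grows exponentially.

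For large $n$ we can thus fix the permutations so that the roots are pairwise more than $r_j/2$ apart and all these averages are accurate to $1/n$. Let $W$ be a uniformly chosen leaf of the resulting forest. Each coordinate of $W$ can be coupled with $L$ so that they differ with probability at most $|\mathcal A|/n$. By A2 and Lemma 1,

$$C(W)\le\sum_{l=1}^nC(W_l)\le nC(L)+o(n). \tag{9}$$

*Step 3: contracting onto simplices.* A leaf has an address $(u_i)_{i\in\mathcal I}$ with $1\le u_i\le N_i$. The leaves below a node of level $i$ lie within distance $r_{i+4}+r_{i+8}+\dots\le r_i/15$ of it. Hence two leaves whose addresses first differ at level $i$ are at distance at least

$$\frac{r_i}2-\frac{2r_i}{15}=\frac{11}{30}\,r_i .$$

Map each leaf to $\big(\sqrt{nd_i/15}\;e_{u_i}\big)_{i\in\mathcal I}$. The images of the same two leaves have squared distance at most

$$\frac2{15}\,r_i^2\sum_{q\ge0}256^{-q}=\frac{512}{3825}\,r_i^2<\frac{121}{900}\,r_i^2 .$$

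So this map is a contraction. The digits of the address of $W$ are independent and uniform. By A1, A4 and (9),

$$\sum_{i\in\mathcal I}c\Big(\frac{nd_i}{15},\frac{n\rho_i}{15}\Big)\le nC(L)+o(n).$$

Dividing by $n/15$ gives $\sum_{i\in\mathcal I}S(d_i,\rho_i)\le15\,C(L)$. Let $K\to\infty$ and sum over the four values of $j$. ∎

### 8.2 The Noise Spectrum

Lemma 3, applied to $B$, shows that $S$ is finite at one point. By monotonicity and homogeneity it is finite everywhere. Being superadditive and homogeneous, it is concave, and hence continuous on $(0,\infty)^2$.

The nonnegative, nondecreasing, concave function $\phi(D)=S(D,1)$ has the representation

$$\phi(D)=a+\frac b2D+\int_0^\infty\min\{D,u\}\,w(du).$$

Here $a=\phi(0+)$, $b/2$ is the slope at infinity, and $w$ is the measure $-\phi''$. Let $\nu$ be the image of $u\,w(du)$ under $u\mapsto s=2/u$. By homogeneity,

$$S(D,R)=aR+\frac b2D+\int_0^\infty\min\Big\{\frac{sD}2,R\Big\}\,\nu(ds). \tag{10}$$

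Since $S(2,1)<\infty$, the triple $\mu=(a,b,\nu)$ is a noise spectrum. It depends only on $C$.

### 8.3 Covering

Write $I_s=I_s(L)$, and set $I_\infty=H(L)$ and $m(\infty)=0$. We choose scales $0=s_0<s_1<\dots<s_K=\infty$, and abbreviate $m_k=m(s_k)$ and $R_k=I_{s_k}$. Given $s_{k-1}$, let $s_k$ be the smallest finite $s$ with

$$m(s)\le m_{k-1}/2\qquad\text{and}\qquad I_s\ge2R_{k-1}. \tag{11}$$

If there is none, put $s_k=\infty$ and $K=k$. We have $m(s)>0$ for finite $s$, so the scales increase strictly. The process stops because $R_1>0$ and $I_s\le H(L)$. For every $1\le k\le K$,

$$m_k=m_{k-1}/2\qquad\text{or}\qquad R_k\le2R_{k-1}. \tag{12}$$

For $k<K$, this follows from minimality and continuity. For $k=K$ the second alternative holds, since otherwise (11) would be true for large $s$.

**Lemma 4.** *We have $C(L)\le\sum_{k=1}^KS(2m_{k-1},R_k)$.*

*Proof.* Fix $\delta>0$ and let $n\to\infty$.

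*Step 1: codes.* For $1\le k<K$, the estimator $E[L\mid\sqrt{s_k}L+Z]$ has distortion $m_k$, and its mutual information with $L$ is at most $R_k$. By the rate–distortion theorem [22], there is a map $Q_k$ on $\mathcal A^n$ with at most $e^{n(R_k+\delta)}$ values such that, with probability tending to one,

$$|L^n-Q_k(L^n)|^2\le n(m_k+\delta).$$

By the law of large numbers, this also holds for $k=0$ with the constant $Q_0=EL^n$. For $k=K$, almost lossless coding gives a map $Q_K$ into $\mathcal A^n$ with at most $e^{n(R_K+\delta)}$ values and $P(Q_K(L^n)=L^n)\to1$.

*Step 2: uniform indices.* For $1\le k\le K$, let $U_k$ be uniform on a set of $N(n(R_k+2\delta))$ indices. By rounding probabilities, we find a map $\varphi_k$ from this set to the values of $Q_k$ such that $\varphi_k(U_k)$ and $Q_k(L^n)$ are within total variation distance $2e^{-n\delta}$.

Couple each $U_k$ with $L^n$ accordingly, taking the $U_k$ conditionally independent given $L^n$. Each $U_k$ is exactly uniform. With probability tending to one, $\varphi_k(U_k)=Q_k(L^n)$ for all $k$.

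*Step 3: a contractive decoder.* For a tuple $u=(u_1,\dots,u_K)$, put $x(u)=\varphi_K(u_K)\in\mathcal A^n$. Call $u$ *good* if

$$|x(u)-\varphi_k(u_k)|^2\le n(m_k+\delta)\qquad\text{for }0\le k<K,$$

where $\varphi_0(u_0)$ stands for $Q_0$. With probability tending to one, $U=(U_1,\dots,U_K)$ is good and $x(U)=L^n$. In particular, good tuples exist for large $n$. If two good tuples agree in their first $k-1$ entries, the triangle inequality gives

$$|x(u)-x(u')|^2\le4n(m_{k-1}+\delta). \tag{13}$$

For an arbitrary $u$, let $u^*$ be the lexicographically first good tuple among those sharing the longest prefix with $u$. Then $u^*=u$ for good $u$.

If $u$ and $u'$ share a prefix, then $u^*$ and $u'^*$ share a prefix of at least that length. Indeed, if the common prefix extends to a good tuple, both $u^*$ and $u'^*$ begin with it. Otherwise $u$ and $u'$ have the same candidates, so $u^*=u'^*$.

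Now let $u,u'$ first differ in entry $k$. By (13), $|x(u^*)-x(u'^*)|^2\le4n(m_{k-1}+\delta)$. This is the squared distance between two vertices of the $k$-th simplex in

$$\Big(\sqrt{2n(m_{k-1}+\delta)}\;e_{U_k}\Big)_{k=1}^K .$$

Hence $W'=x(U^*)$ is the image of this representation under a contraction. Moreover, $W'$ takes values in $\mathcal A^n$ and $P(W'\ne L^n)\to0$. By A4, Lemma 1, A1 and A2,

$$nC(L)\le C(W')+o(n)\le\sum_{k=1}^Kc\big(2n(m_{k-1}+\delta),\,n(R_k+2\delta)\big)+o(n).$$

Divide by $n$, let $n\to\infty$, and then let $\delta\to0$. ∎

### 8.4 Comparing the Bounds

By (10), it suffices to compare the sums in Lemmas 3 and 4 with $I_s$ at each single noise level.

*Lower bound in (3).* Let $L'$ attain $\Lambda(d)$, with $Z$ independent of $(L,L')$. Applying (1) conditionally on $L'$ gives

$$I_s\le I(L;L')+I(L;\sqrt sL+Z\mid L')\le\Lambda(d)+\frac{sd}2 . \tag{14}$$

We claim that, for all $s>0$,

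$$\sum_{i\ge0}\min\Big\{\frac{sd_i}2,\rho_i\Big\}\ge I_s . \tag{15}$$

Suppose there is a first index $i$ with $\rho_i>sd_i/2$. Since $\Lambda(d_0)=0$, the terms up to and including this one sum to $\Lambda(d_i)+sd_i/2$. If there is no such index, the whole sum equals $\lim_i\Lambda(d_i)$. In both cases (14) proves (15).

Letting $s\to\infty$ and $s\to0$ in (15) shows that $\sum_i\rho_i\ge H(L)$ and $\sum_id_i\ge V(L)$. With (10) and Lemma 3, we obtain for rational probabilities

$$J_\mu(L)\le\sum_{i\ge0}S(d_i,\rho_i)\le60\,C(L).$$

For general probabilities, approximate by rational ones on $\mathcal A$. Then $C$ converges by Lemma 1, and $H$, $V$ and each $I_s$ converge as well. Fatou's lemma preserves the inequality.

*Upper bound in (3).* We claim that, for all $s>0$,

$$\sum_{k=1}^K\min\{s\,m_{k-1},R_k\}\le10\,I_s . \tag{16}$$

Choose $j$ with $s_{j-1}\le s<s_j$, and split the sum into three parts.

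- By (11), the terms with $k<j$ sum to at most $2R_{j-1}\le2I_s$.
- By (11) and (1), the terms with $k>j$ sum to at most $2s\,m_j\le2s\,m(s)\le4I_s$.
- By (12), the term $k=j$ is at most $2s\,m_j\le4I_s$ or at most $2R_{j-1}\le2I_s$.

This proves (16). All $m_{k-1}$ and $R_k$ in it are positive. So the limits $s\to\infty$ and $s\to0$ give $\sum_kR_k\le10H(L)$ and $\sum_km_{k-1}\le5V(L)$. Lemma 4 and (10) now yield

$$C(L)\le a\sum_kR_k+b\sum_km_{k-1}+\int\sum_k\min\{s\,m_{k-1},R_k\}\,\nu(ds)\le10\,J_\mu(L).$$

This completes the proof of Theorem 1. ∎

## 9 Proofs of Theorems 2 and 3

### 9.1 Proof of Theorem 2

The functional $\bar C$ inherits A1–A3 and satisfies $\bar C(L^n)=n\bar C(L)$. Let $(L',M')$ be an independent copy of $(L,M)$. Both $(L,M')$ and $(L',M)$ are distributed as $L\otimes M$. So A2 gives

$$\bar C(L,M)=\tfrac12\bar C(L,M,L',M')\le\bar C(L\otimes M). \tag{17}$$

Fix a representation $L_0$. We construct an additive compression term $F\le\bar C$ with $F(L_0)=\bar C(L_0)$.

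Distributions of representations, taken up to isometry, form a commutative semigroup under $\otimes$. Every commutative semigroup has an invariant mean, that is, a positive, normalized, translation-invariant linear functional on its bounded functions [23]. Let $\operatorname{Mean}_W$ be such a mean on this semigroup and $\operatorname{Mean}_n$ one on the positive integers. Define

$$F(L)=\operatorname{Mean}_W\operatorname{Mean}_n\Big[\bar C(L\otimes W\otimes L_0^n)-\bar C(W\otimes L_0^n)\Big].$$

By A1 and A2, the bracket lies in $[0,\bar C(L)]$. So $F$ is well defined, $0\le F\le\bar C$, and $F$ satisfies A3. It satisfies A1 because each bracket does.

To prove A4, add and subtract $\bar C(M\otimes W\otimes L_0^n)$ in the bracket for $L\otimes M$. Invariance under $W\mapsto M\otimes W$ then gives $F(L\otimes M)=F(L)+F(M)$.

To prove A2, apply (17) to the pair consisting of $L$ and $(M,W,L_0^n)$, where $(L,M)$, $W$ and $L_0^n$ are independent. This gives $F(L,M)\le F(L\otimes M)=F(L)+F(M)$.

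Finally, for fixed $W$ put $u_n=\bar C(W\otimes L_0^n)-n\bar C(L_0)$. This sequence lies in $[0,\bar C(W)]$. For $L=L_0$ the bracket equals $\bar C(L_0)+u_{n+1}-u_n$. Invariance of $\operatorname{Mean}_n$ gives $F(L_0)=\bar C(L_0)$.

Let $\mathcal M$ consist of the spectra that Theorem 1 assigns to these terms $F$, as $L_0$ varies. Each of them satisfies $J_\mu\le60F\le60\bar C$. The one belonging to $L_0$ also satisfies $\bar C(L_0)=F(L_0)\le10J_\mu(L_0)$. This proves (4).

If $I_s(M)\le\kappa I_s(L)$ for all $s$, the same inequality holds for $H$ and $V$ by taking limits. It therefore holds for every $J_\mu$, and the last claim follows from (4). ∎

### 9.2 Proof of Theorem 3

We first record a perturbation bound. For square-integrable $W,W'$ in the same space and $0<\theta<1$,

$$I_s(W')\le\frac{I_s(W)}{1-\theta}+\frac s{2\theta}\,E|W-W'|^2 . \tag{18}$$

Indeed, with independent standard Gaussians $Z_1,Z_2$, the observation $\sqrt sW'+Z$ can be realized as the sum of $\sqrt sW+\sqrt{1-\theta}\,Z_1$ and $\sqrt s(W'-W)+\sqrt\theta\,Z_2$. Data processing and subadditivity give

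$$I_s(W')\le I_{s/(1-\theta)}(W)+I_{s/\theta}(W'-W).$$

Concavity in $s$ and (1) then give (18).

*Lower bound.* Let $r$ be achievable. By [6] and subadditivity, $I_s(g(L_1,\dots,L_k))\le rn\,I_s(L)$. Apply (18) with $W'=M^n$ and $W=g(L_1,\dots,L_k)$ to obtain

$$I_s(M)\le\frac{r\,I_s(L)}{1-\theta}+\frac{s\varepsilon}{2\theta}.$$

Letting $\varepsilon\to0$ and then $\theta\to0$ shows that $r\ge\kappa$.

*Upper bound.* Assume $\kappa<\infty$, and fix $r>600\kappa$ and $\lambda>0$. For finitely valued $W$, define

$$C(W)=\inf\Big\{k+\lambda\,E\big|W-g(L_1,\dots,L_k)\big|^2\Big\}.$$

The infimum is over $k\ge0$, contractions $g$, and joint distributions in which each $L_i$ has the distribution of $L$. For $k=0$, the map $g$ is a constant.

This is a compression term. A1 follows by composing decoders, using Kirszbraun's theorem. A2 follows by running two encoders and decoders side by side. A3 follows from $C\le\lambda V$.

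Let $\mathcal M$ be given by Theorem 2, and take $\mu=(a,b,\nu)\in\mathcal M$. Then $J_\mu(tB)\le60\lambda t^2$. Divide by $t^2$ and let $t\to0$. By (1) and Fatou's lemma,

$$a=0,\qquad b+\int s\,\nu(ds)\le120\lambda .$$

So (2) defines a finite value $J_\mu(W)$ for every square-integrable $W$. Integrating (18), and using its limit $s\to0$ for the variance term, gives

$$J_\mu(W')\le\frac{J_\mu(W)}{1-\theta}+\frac{60\lambda}\theta\,E|W-W'|^2 . \tag{19}$$

If $L'$ is finitely valued, the choice $k=1$ with the identity decoder shows that

$$J_\mu(L')\le60\,C(L')\le60\big(1+\lambda E|L-L'|^2\big).$$

Let $L'\to L$ in mean square and then $\theta\to0$ in (19). This gives $J_\mu(L)\le60$, and hence $J_\mu(M)\le60\kappa$.

Now choose a finitely valued $M'$ with $E|M-M'|^2\le\delta$. Inequality (19) is uniform over $\mathcal M$, so Theorem 2 gives

$$\bar C(M')\le\frac{600\kappa}{1-\theta}+\frac{600\lambda\delta}\theta .$$

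This is less than $r$ if first $\theta$ and then $\delta$ are small enough. Thus $C(M'^{\,n})<rn$ for some $n$. By the definition of $C$, there is a scheme for $M'^{\,n}$ with fewer than $rn$ units and mean-square error less than $rn/\lambda$.

Couple $M^n$ with $M'^{\,n}$ coordinate by coordinate, and apply this scheme to $M'^{\,n}$. It reproduces $M^n$ with mean-square error at most $2n(r/\lambda+\delta)$. Since $\lambda$ can be arbitrarily large and $\delta$ arbitrarily small, $r$ is achievable. ∎
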